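\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}[section]

\title{\Large Scale estimation from $b$-bit-quantized linear measurements:\\ the optimal rate and its dependence on the complexity of the signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how accurately the norm (scale) of a structured signal can be estimated from $m$ Gaussian linear measurements quantized to $b\ge2$ bits, when the norm is known to lie in $[1,2]$. Slawski and Li estimate the scale from bin counts, separately from the direction, with error of order $m^{-1/2}$. For a fixed quantizer and no noise, we show that the minimax error over $s$-sparse signals in $\R^n$, $2\le s\le n$, is of order
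\[
\min\{m^{-1/2},\ \sqrt{D}/m\},\qquad D=s\log(en/s).
\]
Bin counts are therefore rate-optimal exactly when $m=O(D)$. For $m\gtrsim D$, known Gaussian noise level $\sigma\le1$ and roughly equally spaced thresholds at distance $\Delta\asymp2^{-b}$, the minimax error is of order $\sqrt{\sigma(\sigma+\Delta)/m}+\Delta\sqrt D/m$, uniformly in $b$. We also give matching bounds for fused sparsity, group sparsity, low rank and effective sparsity. The main contribution is the lower bound. It rests on a convexity property of mutual information, which shows that the scale is essentially as hard to estimate as one coefficient in a sparse regression with discontinuous noise density.
\end{abstract}

\section{Introduction}

A signal $x^*\in\R^n$ consists of a direction $x^*/\|x^*\|_2$ and a scale $\psi^*=\|x^*\|_2$. The signs of linear measurements carry information about the direction only. In their study of the trade-off between the number of measurements $m$ and the bit depth $b$, Slawski and Li \cite{SL} find that one bit is best for linear estimation of the direction, and that the reason to spend a second bit is the scale. They estimate $\psi^*$ from the numbers of measurements in each bin. Without noise, their Proposition~1 gives an error of order $m^{-1/2}$, regardless of the dimension and the structure of $x^*$.

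Since $\psi^*$ is a single parameter, this rate may look final. However, bin counts ignore the measurement vectors. If the direction were known, estimating $\psi^*$ would amount to locating a threshold on the line, which is possible with error $1/m$. When the direction is unknown and ranges over a class of complexity $D$, one can instead recover the entire signal by a nonlinear method and take its norm. This gives the error $D/m$ up to logarithms. The optimal error thus lies somewhere between $1/m$ and roughly $\min\{m^{-1/2},D/m\}$.

We show that for the standard signal classes it is of order $\min\{m^{-1/2},\sqrt D/m\}$. At $m=D^2$, for example, both earlier approaches guarantee about $D^{-1}$, while the optimal error is $D^{-3/2}$. Equivalently, accuracy $\epsilon$ requires an order of $\min\{\epsilon^{-2},\sqrt D/\epsilon\}$ noiseless measurements. The complexity of the direction matters even if only the scale is wanted.

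\paragraph{Outline and summary of contributions.}
The model and a two-stage estimator are described in \S\ref{sec:model}. In \S\ref{sec:analysis} we state a lower bound for all estimators (Theorem~\ref{th:lower}) and an upper bound in terms of the Gaussian width (Theorem~\ref{th:upper}). They match, with no logarithmic gap, for the four non-convex signal classes of \cite{SL} and for effectively sparse signals (Theorems~\ref{th:rates} and~\ref{th:eff}). The results are non-asymptotic. They assume a known noise level and a fixed range for the scale, and they are uniform in $b$ when the thresholds are roughly equally spaced and $m\gtrsim D$. We deduce a rate-optimal bit depth for scale estimation, as well as the optimal rate for estimating the Gaussian volume of a halfspace from labeled examples. We conclude in \S\ref{sec:concl}. The appendix contains the proofs.

\paragraph{Related work.}
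Knudson, Saab and Ward \cite{KSW} estimate the norm from the fraction of measurements above a fixed threshold, also at the rate $m^{-1/2}$. For recovery of the entire signal without noise, the optimal uniform error for sparse vectors is of order $2^{-b}s/m$ up to logarithms \cite{JLBB,CY}. For effectively sparse vectors and one-bit measurements, it is $(s/m)^{1/3}$ up to logarithms \cite{CMY}. These lower bounds exhibit distant signals with identical measurements, and they do not bound the error in a single functional. We are not aware of an earlier lower bound for the scale in the noiseless quantized model that grows with the complexity of the class.

Norm estimation has been studied in unquantized sparse regression \cite{CCCTW}. In logistic regression, Chen and Mazumdar \cite{CM} obtain an optimal rate for the norm that does not involve the dimension. There the norm is identified through the noise rather than through thresholds.

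Our upper bound uses familiar ideas. Correcting a preliminary estimate on a second sample is classical in estimating the volume of a set \cite{Gay,BR}. The preliminary estimate minimizes a one-sided loss as in \cite{SL,JMPS,CY}, and its analysis is in the spirit of \cite{Men}.

In the lower bound, a sparse component of the signal imitates Gaussian noise, as in \cite{Ver,RXZ}. Its prior is that of a sparse superposition code \cite{JB}. Lemma~\ref{lem:H} is an instance of the convexity of concave distortion functionals \cite{WWW}. The new step is to use this convexity to make the scale exchangeable with many ordinary coefficients.

\paragraph{Notation.}
We write $I(\cdot)$ for an indicator and $B_0(s;n)$ for the set of $s$-sparse vectors in $\R^n$. The unit $\ell_q$-ball is $B_q^n$. The letter $G$ denotes a $N(0,1)$ variable, with density $\phi$ and distribution function $\Phi$. The Gaussian width of $T\subset\R^n$ is $w(T)=\E\sup_{v\in T}|\scp gv|$ with $g\sim N(0,I_n)$. Entropy $\mathsf H$ and mutual information $\MI$ are measured in nats, and $H_2$ is the binary entropy function. The squared Hellinger distance is $\int(\sqrt p-\sqrt{p'})^2$. Unless stated otherwise, the positive constants $c,C,C_0,\dots$ and those implicit in $\asymp$ depend only on the number $\kappa$ in condition \textbf{(C)} below.

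\section{Scale estimation based on quantized linear measurements}\label{sec:model}

\emph{Measurement model.} Let $b\ge2$, $K=2^{b-1}$ and $\Delta=1/K$. The quantizer $Q$ has thresholds $0=t_0<t_1<\dots<t_{K-1}$ and $t_{-k}=-t_k$, which cut the line into $2^b$ bins. The codebook plays no role here, so we let $Q(z)$ be the bin containing $z$. We observe $(a_i,y_i)$, $1\le i\le m$, where
\begin{equation}\label{eq:model}
y_i=Q(z_i),\qquad z_i=\scp{a_i}{x^*}+\sigma\varepsilon_i .
\end{equation}
The $a_i\sim N(0,I_n)$ and $\varepsilon_i\sim N(0,1)$ are independent, and $\sigma\in[0,1]$ is known. The signal is fixed before the measurements are drawn. It belongs to
\[
\cX=\{x\in\cK:\ 1\le\|x\|_2\le2\},
\]
where $\cK\ne\{0\}$ is a known closed cone, not necessarily convex.

\medskip\noindent
\emph{Bin counts.} Define
\[
q(z)=\Delta\sum_{k=1}^{K-1}I(|z|\ge t_k),\qquad
\mu(\nu)=\E\,q(\nu G)=2\Delta\sum_{k=1}^{K-1}\Phi(-t_k/\nu).
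\]
Almost surely, $q(z_i)$ is determined by $y_i$. Its mean is $\mu(\nu^*)$, where $\nu^*=\sqrt{(\psi^*)^2+\sigma^2}$. For $b=2$ and $\sigma=0$, equating $\mu(\psi)$ to the average of the $q(z_i)$ gives the estimator of \cite{SL}.

For any $b$, the $y_i$ are functions of independent $N(0,(\nu^*)^2)$ variables. By the usual two-point argument, an estimator that uses only the $y_i$ cannot improve on the order $m^{-1/2}$.

\medskip\noindent
\emph{Corrected bin counts.} Let $m\ge2$, $m_1=\lfloor m/2\rfloor$ and $m_2=m-m_1$. From the first half of the data we compute a pilot estimate
\begin{equation}\label{eq:pilot}
\widetilde x\in\operatorname*{argmin}_{x\in\cX}F(x),\qquad
F(x)=\sum_{i\le m_1}\operatorname{dist}(\scp{a_i}{x},y_i).
\end{equation}
On the second half we count only the discrepancies from its predictions:
\begin{equation}\label{eq:est}
\begin{split}
\widehat\mu&=\mu(\|\widetilde x\|_2)+\frac1{m_2}\sum_{i>m_1}\{q(z_i)-q(\scp{a_i}{\widetilde x})\},\\
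\widehat\psi&=\operatorname*{argmin}_{1\le\psi\le2}\big|\mu(\sqrt{\psi^2+\sigma^2})-\widehat\mu\big|.
\end{split}
\end{equation}
Given $\widetilde x$, the statistic $\widehat\mu$ is unbiased for $\mu(\nu^*)$. A good pilot makes most of its summands small or zero.

\section{Analysis}\label{sec:analysis}

\subsection{Preparations}

Two quantities and one condition enter the statements.

\medskip\noindent
\textbf{(Q1)} The \emph{minimax error} $R(\cK)$ is the infimum of all $r$ for which some estimator $\overline\psi$, based on $(a_i,y_i)_{i\le m}$, satisfies
\[
\p(|\overline\psi-\psi^*|>r)\le1/4\qquad\text{for every }x^*\in\cX .
\]

\noindent
\textbf{(Q2)} The \emph{width at resolution} $\rho>0$ is $w_\rho=w(T_\rho)$, where
\[
T_\rho=\Big\{\frac{x-x'}{\|x-x'\|_2}:\ x,x'\in\cX,\ \|x-x'\|_2\ge\rho\Big\}.
\]

\noindent
\textbf{(C)} For some $\kappa\ge1$, we have $\Delta/\kappa\le t_k-t_{k-1}\le\kappa\Delta$ for $1\le k\le K-1$.

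\medskip
Every fixed quantizer, including every Lloyd--Max quantizer, satisfies \textbf{(C)} for some $\kappa$. Uniform quantizers with a fixed range satisfy it with $\kappa$ independent of $b$. The condition implies $|t_k|\le\kappa$ for all $k$, and $|t_k|\ge1/(2\kappa)$ for $|k|\ge K/2$.

\subsection{Main results}

\begin{theo}\label{th:lower}
Consider model \eqref{eq:model} under condition \emph{\textbf{(C)}}, with $m\ge1$.
\begin{enumerate}
\item[(i)] For every $\cK$, we have $R(\cK)\ge c\big(\sqrt{\sigma(\sigma+\Delta)/m}+\Delta/m\big)$.
\item[(ii)] There is an absolute integer constant $M_0\ge256$ with the following property. Let $d,M$ be integers with $1\le d\le m$, $M\ge M_0$ and $d(M+1)\le n$, and put
\[
\rho=\Delta\min\{1,\ d\log(M)/m\}.
\]
If $\cK$ contains every $2d$-sparse $x$ with $1\le\|x\|_2\le2$ and $\|(x_2,\dots,x_n)\|_2\le\rho$, then
\[
R(\cK)\ge c\sqrt{\rho\Delta/m}.
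\]
\end{enumerate}
\end{theo}

\begin{theo}\label{th:upper}
Consider model \eqref{eq:model} under condition \emph{\textbf{(C)}}, with $m\ge2$. Suppose that $0<\rho\le\Delta$ and $m\rho/\Delta\ge C_0(w_\rho^2+1)$. Then for every $x^*\in\cX$, with probability at least $3/4$, the estimator \eqref{eq:est} satisfies
\[
|\widehat\psi-\psi^*|\le C\sqrt{(\sigma+\rho)(\sigma+\Delta)/m}.
\]
Whether or not such a $\rho$ exists, $|\widehat\psi-\psi^*|\le C/\sqrt m$ with probability at least $3/4$.
\end{theo}

The two theorems have a common interpretation. A part of the signal of norm $\rho$ cannot be recovered, and it affects scale estimation as additive noise of level $\rho$ would.

The difficulty in Theorem~\ref{th:lower}(ii) is that this part is a fixed vector and not fresh noise. The divergence between the two situations is bounded in our proof only by a small multiple of $d$. A direct comparison of two scales would need it to be bounded by a constant. We get around this in three steps.
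\begin{itemize}
\item We simulate the data from an auxiliary experiment in which the scale enters each observation through an observed multiplier $\xi_i$.
\item We show that the information about the scale is even and convex in each $\xi_i$. Making the multipliers Gaussian can therefore only increase it.
\item With Gaussian multipliers, the scale becomes one of $d$ exchangeable regression coefficients. Together they carry information at most a small multiple of $d$, so each carries at most a small constant.
\end{itemize}
The argument covers all sparsity levels, including $\cK=\R^n$. We have made no attempt to optimize constants.

\subsection{Classes of signals}

We attach a complexity $D$ to each of the following classes.
\begin{enumerate}
\item[1)] \emph{Sparsity.} $\cK=B_0(s;n)$ with $2\le s\le n$. Here $D=s\log(en/s)$.
\item[2)] \emph{Fused sparsity.} Piecewise constant vectors with at most $s$ breakpoints, $4\le s<n$. Here $D=s\log(en/s)$.
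\item[3)] \emph{Group sparsity.} Vectors supported on at most $s$ out of $L$ disjoint groups of equal size, $2\le s\le L$. Here $D=s\{n/L+\log(eL/s)\}$.
\item[4)] \emph{Low-rank matrices.} Matrices of size $n_1\times n_2$ and rank at most $s$, $1\le s\le\min\{n_1,n_2\}$, with the Frobenius norm. Here $D=s(n_1+n_2)$.
\end{enumerate}

\begin{theo}\label{th:rates}
Consider model \eqref{eq:model} under condition \emph{\textbf{(C)}}, with $\cK$ one of the classes 1)--4). If $m\ge CD$, then
\begin{equation}\label{eq:rate}
R(\cK)\asymp\sqrt{\frac{\sigma(\sigma+\Delta)}{m}}+\frac{\Delta\sqrt D}{m}.
\end{equation}
For a fixed quantizer and all $m\ge2$, with constants depending only on the quantizer,
\begin{equation}\label{eq:ratefixed}
R(\cK)\asymp\sqrt{\frac{\min\{1,\ \sigma+D/m\}}{m}}.
\end{equation}
\end{theo}

For a fixed quantizer and small $\sigma$, there are thus three regimes:
\begin{center}
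\begin{tabular}{|l|c|c|c|}
\hline
number of measurements & $m\le D$ & $D\le m\le D/\sigma$ & $m\ge D/\sigma$\\
\hline
minimax error for the scale & $1/\sqrt m$ & $\sqrt D/m$ & $\sqrt{\sigma/m}$\\
\hline
\end{tabular}
\end{center}
In the first regime the measurement vectors can be discarded with no loss in rate. In the third, the rate is the one attainable with a known direction. Without noise the third regime is never reached.

\medskip\noindent
5) \emph{Effective sparsity.} Let $\cK=\{x:\|x\|_1\le\sqrt s\|x\|_2\}$ with $4\le s\le n$. The width now depends on the resolution, and a different exponent results. With the maximum taken over real $d$, define
\[
\rho_*=\max_{1\le d\le n}\ \min\Big\{\sqrt{\frac sd},\ \frac{\Delta\,d\log(en/d)}{m}\Big\}.
\]

\begin{theo}\label{th:eff}
Consider model \eqref{eq:model} under condition \emph{\textbf{(C)}}, with $\cK$ the class 5). If $\rho_*\le c\Delta$, then
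\[
R(\cK)\asymp\sqrt{\sigma(\sigma+\Delta)/m}+\sqrt{\rho_*\Delta/m}.
\]
In particular, for $\sigma=0$ and $Cs\log n\le m\le n/\sqrt s$, with constants depending on the quantizer,
\[
R(\cK)\asymp(s\log n)^{1/6}\,m^{-2/3}.
\]
\end{theo}

\noindent
\emph{Computation.} Problem \eqref{eq:pilot} is not convex, and we do not claim that it can be solved efficiently. However, Lemma~\ref{lem:second} applies to any pilot with norm in $[1,2]$. For a fixed quantizer and $\sigma=0$, a pilot with error $\tau$ yields a scale error of order $\sqrt{\tau/m}$. The error $\tau\asymp\sqrt{D/m}$ of linear recovery \cite{SL,PVY} already leads to $D^{1/4}m^{-3/4}$.

\subsection{Implications for the bit depth and for halfspaces}

Suppose that $B$ bits are available, so that $m=\lfloor B/b\rfloor$.

\begin{coro}\label{cor:budget}
Take one quantizer for each $b\ge2$, all satisfying \emph{\textbf{(C)}} with the same $\kappa$. Let $\cK$ be one of the classes 1)--4), let $0<\sigma\le1/2$, and let $B\ge CD\log(1/\sigma)$. Then
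\[
\min_{2\le b\le B}R(\cK)\asymp\sigma\sqrt{\log(1/\sigma)/B},
\]
and this order is attained at $b=1+\lceil\log_2(1/\sigma)\rceil$. For $b=2$, the error is at least $c\sqrt{\sigma/B}$.
\end{coro}

The recommendation $b=2$ in \cite{SL} concerns the total error of linear recovery, which is dominated by the direction. For the scale itself, two bits lose a factor that is unbounded as $\sigma\to0$.

The lower bound also applies when only one threshold is observed.

\begin{coro}\label{cor:half}
Suppose that $m\ge2$ independent $N(0,I_n)$ points are labeled according to membership in an unknown affine halfspace. The minimax error for estimating the Gaussian measure of the halfspace, with confidence $3/4$, is of order $\min\{m^{-1/2},\sqrt n/m\}$, with absolute constants.
\end{coro}

\section{Conclusion}\label{sec:concl}

For a fixed quantizer and the classes 1)--4), the rate $m^{-1/2}$ for the scale can be improved precisely when the noise is small and $m$ is much larger than $D$. The gain is the factor $\sqrt{\sigma+D/m}$, and no estimator gains more. Our lower bounds remain valid if $\sigma$ is unknown, or if the bins are flipped at random after quantization, because neither change helps the estimator. We have not determined the optimal rates in those settings. Sharp constants and guarantees that hold for all signals simultaneously also remain open.

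\appendix
\bigskip
\noindent{\Large\bf Appendix: Proofs and Derivations}

\section{Auxiliary lemmas}

We use the following standard facts; see \cite[Ch.~2]{Tsy} for background. Total variation is at most the Hellinger distance, and the squared Hellinger distance is subadditive over product measures. If $\theta$ is uniform on two points and $\TV$ is the total variation distance between the two conditional laws of the data, then
\begin{equation}\label{eq:TVI}
\TV^2/2\le\MI(\theta;\text{data})\le\TV .
\end{equation}
Finally, suppose that two priors on $\cX$ have deterministic scales differing by $r$, and that the resulting laws of the data satisfy $\TV<1/2$. Then $R(\cK)\ge r/2$.

\begin{lemma}\label{lem:cross}
Let $(z,\widetilde z)$ be a centered Gaussian pair with $\E\widetilde z^2\ge1$ and $\E(z-\widetilde z)^2=\tau^2$. Under \emph{\textbf{(C)}}, the probability that a threshold lies between $z$ and $\widetilde z$ is at most $C\tau/\Delta$. Moreover,
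\[
\E\{q(z)-q(\widetilde z)\}^2\le C\tau(\tau+\Delta).
\]
\end{lemma}

\begin{proof}
For the first claim we may assume $\tau\le1/2$. Write $z-\widetilde z=\alpha\widetilde z+e$, where $|\alpha|\le\tau$ and $e$ is independent of $\widetilde z$ with $\E e^2\le\tau^2$. If $t_k$ lies between $z$ and $\widetilde z$, then
\[
|\widetilde z-t_k|\le\tau|\widetilde z-t_k|+\tau\kappa+|e|,
\]
so $|\widetilde z-t_k|\le2(\tau\kappa+|e|)$. The density of $\widetilde z$ is at most one, so this has probability at most $C\tau$. Summing over the fewer than $2/\Delta$ thresholds gives the claim.

If $J$ thresholds lie between $z$ and $\widetilde z$, then
$|q(z)-q(\widetilde z)|\le\Delta J\le\kappa|z-\widetilde z|+\Delta I(J\ge1)$.
Squaring and taking expectations gives the second claim.
\end{proof}

For a bounded random variable $Z$, put $\mathcal H(Z)=\int_\R H_2(\p(Z\ge t))\,dt$. This quantity is unchanged when a constant is added to $Z$.

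\begin{lemma}\label{lem:H}
For any pair $(\theta,V)$ of bounded random variables, the function $\xi\mapsto\mathcal H(\xi\theta-V)$ is convex.
\end{lemma}

\begin{proof}
Let $T$ have the logistic distribution, whose quantile function is $\log\{t/(1-t)\}$. For any event $A$,
\[
\E[T\,I(A)]\le\int_{1-\p(A)}^1\log\frac t{1-t}\,dt=H_2(\p(A)),
\]
with equality if $A$ is an upper level set of $T$. For bounded $Z\ge0$, integration over the events $\{Z\ge t\}$ gives $\E[TZ]\le\mathcal H(Z)$. Equality holds when $Z$ is a nondecreasing function of $T$. Since $\E T=0$, the same is true for all bounded $Z$.

Hence $\mathcal H(\xi\theta-V)$ is the supremum of $\xi\E[T\theta]-\E[TV]$ over all couplings of $T$ with $(\theta,V)$. A supremum of affine functions is convex.
\end{proof}

\section{Proof of Theorem \ref{th:lower}(i)}

Fix a unit vector in $\cK$ and consider its multiples $\psi,\psi'\in[1,2]$. Each measurement then reduces to $(a,Q(\psi a+\sigma\varepsilon))$ with $a\sim N(0,1)$. Use the same $(a,\varepsilon)$ for both values. By Lemma~\ref{lem:cross}, $\TV\le Cm|\psi-\psi'|/\Delta$, which gives $R(\cK)\ge c\Delta/m$.

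Now let $\sigma>0$. The Fisher information of $Q(z+\sigma\varepsilon)$ about $z$ is
\[
j(z)=\sigma^{-2}\,\E\big\{\E[\varepsilon\mid Q(z+\sigma\varepsilon)]^2\big\}\le\sigma^{-2}.
\]
Suppose that $z$ has distance $\sigma t$ from the nearest threshold, with $t\ge1$. Let $A$ be the event that $z+\sigma\varepsilon$ leaves the bin of $z$. Then $A\subset\{|\varepsilon|\ge t\}$ and $\p(A)\le1/2$. The other bins contribute at most $\E[\varepsilon^2I(A)]$ to $\sigma^2j(z)$. The bin of $z$ contributes
\[
\frac{(\E[\varepsilon I(A)])^2}{1-\p(A)}\le\E[\varepsilon^2I(A)].
\]
Consequently, for all $z$,
\[
j(z)\le C\sigma^{-2}\sum_k\exp\{-(z-t_k)^2/(4\sigma^2)\}.
\]
Since $a^2\phi(a)$ is bounded, the Fisher information of one measurement about $\psi$ satisfies
\[
\E[a^2j(\psi a)]\le C\min\Big\{\frac1{\sigma^2},\frac1{\sigma\Delta}\Big\}\le\frac{C}{\sigma(\sigma+\Delta)}.
\]
The squared Hellinger distance for $m$ measurements is therefore at most $Cm(\psi-\psi')^2/\{\sigma(\sigma+\Delta)\}$. Take $|\psi-\psi'|=c\sqrt{\sigma(\sigma+\Delta)/m}$. \qed

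\section{Proof of Theorem \ref{th:lower}(ii)}

\noindent\emph{Step 1. The prior.}
Let $\eta\in(0,1/1920]$ be an absolute constant, to be chosen in Step~6. Set
\[
N=10m,\qquad\gamma=\frac{\Delta}{9\kappa},\qquad
\delta=\frac{\rho}{4800\Delta},\qquad h=\sqrt{\eta\delta/N}.
\]
Then $N\delta=\min\{m,d\log M\}/480\ge d/480$, and so
\begin{equation}\label{eq:par}
Nh^2\le\eta,\qquad\frac{dh^2}{\delta^2}\le\frac14,\qquad
\lambda:=\frac{30N\delta}{d}\le\frac{\log M}{16}.
\end{equation}
Let $\theta=\theta_1,\theta_2,\dots,\theta_d$ be independent and uniform on $\{-h,h\}$. Independently, let $v\in\R^{dM}$ consist of $d$ independent blocks of length $M$. Each block has a single nonzero entry, equal to $\sqrt{\delta^2/d-h^2}$, at a uniformly chosen position. Define
\[
u=(\theta_2,\dots,\theta_d,v,0,\dots,0)\in\R^{n-1},\qquad
x^*=\frac{(1,\gamma u)}{2/3+\gamma\theta/(4\kappa)}.
\]
The vector $x^*$ is $2d$-sparse and has norm in $[1,2]$. Its last $n-1$ coordinates have norm at most $2\gamma\delta\le\rho$. Hence $x^*\in\cX$.

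Since $\|u\|_2^2=\delta^2-h^2$ is deterministic, $\psi^*$ depends only on $\theta$. Its two values differ by at least $\gamma h/\kappa\ge c\sqrt{\eta\rho\Delta/m}$. Let $\TV_0$ be the distance between the laws of the data given $\theta=h$ and given $\theta=-h$, with $u$ integrated out. It suffices to show that $\TV_0<1/2$.

We compare the data with three auxiliary experiments $\cE_1,\cE_2,\cE_3$ under the same prior. For $\cE_j$, let $\TV_j$ be the corresponding distance and $\MI_j$ the mutual information between $\theta$ and the data.

\medskip\noindent\emph{Step 2. Reduction to a single, uniformly placed threshold.}
Let $p(t)=\frac32(1-|t|)_+^2$, a probability density on $[-1,1]$. Given a law for a real multiplier $\xi$, consider $N$ rows $(g,\xi,S,W,\chi)$, independent given $(\theta,u)$, where
\begin{equation}\label{eq:ideal}
S=\scp gu+V,\qquad\chi=I(\xi\theta-V\ge W).
\end{equation}
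Here $g\sim N(0,I_{n-1})$, $V$ has density $p$, and $W$ is uniform on $[-2,2]$. The variables $g,\xi,V,W$ are independent of each other and of $(\theta,u)$. The variable $V$ is not observed.

Put $G'=G\,I(|G|\le1/h)$. Let $\varepsilon'$ be distributed as $G'$, and let $k$ be independent of it and uniform on the $2K-1$ threshold indices. Experiment $\cE_1$ is \eqref{eq:ideal} with $\xi=\xi_k$, where
\[
\xi_j=\frac{\sigma\varepsilon'-t_j}{4\kappa},\qquad\text{so that}\qquad
|\xi_j|\le\frac{1+|\varepsilon'|}{4}\le\frac1h .
\]
We may treat $(k,\varepsilon')$ as observed, since it can be drawn from its conditional law given $\xi$.

We now simulate model \eqref{eq:model}, with noise $\varepsilon'$ in place of $\varepsilon$, from $\cE_1$. For a measurement vector $(a,g)\in\R\times\R^{n-1}$, put $z=\scp{(a,g)}{x^*}+\sigma\varepsilon'$. Rearranging gives
\begin{equation}\label{eq:bits}
z\ge t_j\iff\xi_j\theta-V\ge W_j(a),\qquad
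W_j(a):=\frac{\frac23(t_j-\sigma\varepsilon')-a}{\gamma}-S .
\end{equation}
Because $|\xi_j\theta-V|\le2$, the outcome of comparison $j$ is known whenever $|W_j(a)|>2$. Consecutive $W_j(a)$ differ by at least $6$. The windows $\{a:|W_j(a)|\le2\}$ are therefore disjoint intervals, each of length $4\gamma$.

For each row of $\cE_1$, toss a fair coin.
\begin{itemize}
\item On heads, draw $a\sim N(0,1)$ and accept the row if $a$ lies in no window.
\item On tails, define $a$ by $W_k(a)=W$ and accept the row with probability $4\gamma(2K-1)\phi(a)$. This number is less than one.
\end{itemize}
Condition on $(\theta,u,g,V,\varepsilon')$. On tails, $a$ is uniform on the union of the windows. Hence the sub-probability density of an accepted $a$ is $\phi(a)/2$, both inside and outside the windows. Each row is thus accepted with probability $1/2$. In an accepted row, $(a,g,\varepsilon')$ has the required law, independently of $(\theta,u)$.

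The bin of $z$ can be read off from \eqref{eq:bits}. On heads all comparisons are known. On tails the only remaining comparison is $j=k$, and its outcome is $\chi$.

By Hoeffding's inequality, fewer than $m$ of the $10m$ rows are accepted with probability at most $e^{-3.2m}<0.05$. Truncating the noise changes the law of the data by at most $mh^2\le\eta$ in total variation. Therefore
\begin{equation}\label{eq:01}
\TV_0\le\TV_1+0.1+2\eta .
\end{equation}

\medskip\noindent\emph{Step 3. Convexity in the multipliers.}
Let $f(\xi^{(1)},\dots,\xi^{(N)})$ be the mutual information between $\theta$ and the rows \eqref{eq:ideal} when the multipliers take fixed values in $[-1/h,1/h]$. For random multipliers the information is $\E f$. We claim that $f$ is even and convex in each argument.

The bijection $(g,S,W,\chi)\mapsto(-g,-S,-W,1-\chi)$ turns a row with multiplier $\xi$ into a row with multiplier $-\xi$, for the same $(\theta,u)$. This proves evenness.

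For convexity, fix a row, and let $\mathcal D$ denote all the data except $(W,\chi)$ of that row. The joint law of $(\theta,V,\mathcal D)$ does not depend on the multiplier $\xi$ of this row. By the chain rule,
\[
f=\MI(\theta;\mathcal D)+\mathsf H(\chi\mid\mathcal D,W)-\mathsf H(\chi\mid\mathcal D,W,\theta).
\]
The variable $W$ is independent of $(\theta,V,\mathcal D)$ and uniform on $[-2,2]$, and $|\xi\theta-V|\le2$. Applying $\mathcal H$ to conditional laws, we obtain
\begin{align*}
\mathsf H(\chi\mid\mathcal D,W)&=\tfrac14\E\,\mathcal H(\xi\theta-V\mid\mathcal D),\\
\mathsf H(\chi\mid\mathcal D,W,\theta)&=\tfrac14\E\,\mathcal H(-V\mid\mathcal D,\theta).
\end{align*}
The second line uses translation invariance and does not depend on $\xi$. The first is convex in $\xi$ by Lemma~\ref{lem:H}. This proves the claim.

Let $\cE_2$ be \eqref{eq:ideal} with $\xi=G'$. Since $h\le1/2$, we have $\E|G'|\ge1/2$. Any even convex function $\varphi$ on $[-1/h,1/h]$ is nondecreasing in the absolute value of its argument. Hence
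\[
\E\varphi(\xi_k)\le\E\varphi\Big(\frac{1+|G'|}{4}\Big)
\le\tfrac12\varphi(1/2)+\tfrac12\E\varphi(|G'|/2)\le\E\varphi(G'),
\]
where the last step uses $\varphi(1/2)\le\varphi(\E|G'|)\le\E\varphi(G')$. Replacing the multipliers one at a time gives
\begin{equation}\label{eq:12}
\MI_1\le\MI_2 .
\end{equation}

\medskip\noindent\emph{Step 4. The scale becomes a regression coefficient.}
Replace the multiplier $G'$ by $G$. This changes the law of the data by at most $Nh^2\le\eta$. Put $\overline g=(G,g)$, $\beta=(\theta,u)$ and $V'=V-G\theta$. Then \eqref{eq:ideal} reads
\begin{equation}\label{eq:reg}
S=\scp{\overline g}{\beta}+V',\qquad\chi=I(V'\le-W).
\end{equation}
Given $(\overline g,\beta,W)$, the variable $V'$ has density $p(\cdot+G\theta)$. Let $\cE_3$ be \eqref{eq:reg} with this density replaced by $p$.

Since $\int\{(\sqrt p)'\}^2=3$, the squared Hellinger distance between $p$ and $p(\cdot+t)$ is at most $3t^2$. For each $\beta$, the replacement thus changes the law of the $N$ rows by at most $\sqrt{3Nh^2}$. Therefore
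\begin{equation}\label{eq:23}
\TV_2\le\TV_3+2\eta+2\sqrt{3\eta}.
\end{equation}
In $\cE_3$ the variables $\theta_1,\dots,\theta_d$ play identical roles. They are also independent, so
\begin{equation}\label{eq:super}
d\,\MI_3=\sum_{j=1}^d\MI(\theta_j;\text{data})\le\MI(\theta_1,\dots,\theta_d;\text{data}).
\end{equation}

\medskip\noindent\emph{Step 5.1. Likelihood ratios for one row.}
To bound \eqref{eq:super} from above, we reveal in each row of $\cE_3$ an additional variable $U$, uniform on $[0,p(V')]$. The pair $(V',U)$ is uniform on the region under the graph of $p$. Given $(U,W,\chi)$, the noise $V'$ is therefore uniform on a known interval, of length $\ell$ say. The point $-W$ cuts each horizontal section of the region into at most two intervals, so
\[
\E[1/\ell]\le2\max p=3 .
\]
Subtract the left endpoint of the interval from $S$ and call the result $Y$. A sufficient statistic for the row is $(\overline g,\ell,Y)$. Here $\ell$ is independent of $(\overline g,\beta)$, and given $(\overline g,\beta,\ell)$ the variable $Y-\scp{\overline g}{\beta}$ is uniform on $[0,\ell]$.

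We always have $\|\beta\|_2=\delta$. Given $\ell$, the density of $Y$ is thus $P(\ell,y)/\ell$ for every $\beta$, where
\[
P(\ell,y)=\p(y-\ell\le\delta G\le y).
\]
Let $\p_0$ be the law under which $\overline g$ and $(\ell,Y)$ keep their marginals but are independent. The likelihood ratio of a row with respect to $\p_0$ is $\Lambda_\beta=\Lambda(\scp{\overline g}{\beta}/\delta;\ell,Y)$, where
\[
\Lambda(t;\ell,y)=I(y-\ell\le\delta t\le y)/P(\ell,y).
\]
As a function of a standard Gaussian $t$, it satisfies $\|\Lambda\|_1=1$ and $\|\Lambda\|_{3/2}^2=P(\ell,y)^{-2/3}$. If $y$ has distance $t$ from $[0,\ell]$, then $P(\ell,y)\le e^{-t^2/(2\delta^2)}$. It follows that
\begin{equation}\label{eq:norm}
\E_{\ell,Y}\|\Lambda\|_{3/2}^2=\E\Big[\frac1\ell\int P(\ell,y)^{1/3}\,dy\Big]
\le1+\sqrt{6\pi}\,\delta\,\E[1/\ell]\le1+15\delta .
\end{equation}
Since $\|\Lambda\|_{3/2}\ge1$, we deduce
\begin{equation}\label{eq:mom}
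\E_0\Lambda_\beta^{3/2}\le1+15\delta .
\end{equation}

Next, $\E_0[\Lambda_\beta\Lambda_{\beta'}]=\Gamma(\omega)$ depends only on $\omega=\scp{\beta}{\beta'}/\delta^2$. By the Hermite expansion, $\Gamma$ is a power series with nonnegative coefficients and $\Gamma(0)=1$. Gaussian hypercontractivity \cite{Nel} states that $\E[\varphi(G_1)\varphi(G_2)]\le\|\varphi\|_{3/2}^2$ for a standard Gaussian pair with correlation $1/2$. Together with \eqref{eq:norm}, this gives $\Gamma(1/2)\le1+15\delta$. By convexity,
\begin{equation}\label{eq:kernel}
\Gamma(\omega)\le1+30\delta\omega\qquad\text{for }0\le\omega\le1/2 .
\end{equation}

\medskip\noindent\emph{Step 5.2. Averaging over the sparse component.}
Fix $\theta_1,\dots,\theta_d$. From now on $\p_0$ refers to all $N$ rows, and norms are taken under $\p_0$. Let $L_v$ be the product of the $N$ likelihood ratios, and let $Z=\E_vL_v$. By Jensen's inequality, the Kullback--Leibler divergence of the mixture from $\p_0$ satisfies
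\begin{equation}\label{eq:KL}
\E_0[Z\log Z]\le2\log\E_0Z^{3/2}=2\log\E_v\E_0[L_v\sqrt Z].
\end{equation}
Fix $v$, and let $v'$ be an independent draw from the prior. The number $J$ of blocks in which they agree is binomial with parameters $d$ and $1/M$. Split $Z=Z_1+Z_2$, where
\[
Z_1=\E_{v'}[L_{v'}I(J\le d/4)],\qquad Z_2=\E_{v'}[L_{v'}I(J>d/4)].
\]

If $J\le d/4$, then $0\le\omega\le dh^2/\delta^2+J/d\le1/2$ by \eqref{eq:par}. The Cauchy--Schwarz inequality and \eqref{eq:kernel} give
\[
\big(\E_0[L_v\sqrt{Z_1}]\big)^2\le\E_0[L_vZ_1]\le e^{30\eta d}\,\E e^{\lambda J}
\le\exp\big(30\eta d+dM^{-15/16}\big).
\]

For the other part, $\p(J>d/4)\le2^dM^{-d/4}\le M^{-d/8}$ because $M\ge256$. The norm $\|L_v\|_{3/2}$ does not depend on $v$. The inequalities of H\"older and Minkowski, followed by \eqref{eq:mom} and \eqref{eq:par}, give
\begin{align*}
\E_0[L_v\sqrt{Z_2}]&\le\|L_v\|_{3/2}\|Z_2\|_{3/2}^{1/2}
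\le\p(J>d/4)^{1/2}\,\E_0L_v^{3/2}\\
&\le M^{-d/16}e^{15N\delta}\le M^{-d/32}.
\end{align*}

Now use $\sqrt Z\le\sqrt{Z_1}+\sqrt{Z_2}$ and $\log(e^x+y)\le x+y$ for $x,y\ge0$. The divergence in \eqref{eq:KL} is at most
\[
30\eta d+dM^{-15/16}+2M^{-d/32}.
\]
This holds for all $\theta_1,\dots,\theta_d$ with the same reference law $\p_0$. It therefore bounds the right-hand side of \eqref{eq:super}, and
\begin{equation}\label{eq:I3}
\MI_3\le30\eta+3M^{-1/32}.
\end{equation}

\medskip\noindent\emph{Step 6. Combining the bounds.}
By \eqref{eq:TVI} and \eqref{eq:12}, we have $\TV_1\le\sqrt{2\TV_2}$ and $\TV_3\le\sqrt{2\MI_3}$. With \eqref{eq:01}, \eqref{eq:23} and \eqref{eq:I3}, this yields
\[
\TV_0\le0.1+2\eta+\Big\{2\sqrt{60\eta+6M^{-1/32}}+4\eta+4\sqrt{3\eta}\Big\}^{1/2}.
\]
The right-hand side is below $1/2$ for a small absolute $\eta$ and all $M\ge M_0$, where $M_0$ is a large absolute constant. \qed

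\section{Proof of Theorem \ref{th:upper}}

\begin{lemma}\label{lem:second}
Let $\widetilde x$ be any function of the first $m_1$ measurements with $1\le\|\widetilde x\|_2\le2$, and put $\tau^2=\|\widetilde x-x^*\|_2^2+\sigma^2$. Under \emph{\textbf{(C)}}, given $\widetilde x$, the estimator \eqref{eq:est} satisfies
\[
|\widehat\psi-\psi^*|\le C\sqrt{\tau(\tau+\Delta)/m}
\]
with probability at least $9/10$.
\end{lemma}

\begin{proof}
Given $\widetilde x$, the mean of $\widehat\mu$ is $\mu(\nu^*)$. Its variance is at most $C\tau(\tau+\Delta)/m_2$ by Lemma~\ref{lem:cross}. For $1\le\nu\le\sqrt5$, the $K/2$ terms with $k\ge K/2$ show that
\[
\mu'(\nu)=2\Delta\nu^{-2}\sum_{k=1}^{K-1}t_k\phi(t_k/\nu)\ge c .
\]
Thus $\psi\mapsto\mu(\sqrt{\psi^2+\sigma^2})$ has derivative at least $c$ on $[1,2]$, and $|\widehat\psi-\psi^*|\le C|\widehat\mu-\mu(\nu^*)|$. Apply Chebyshev's inequality.
\end{proof}

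\begin{lemma}\label{lem:pilot}
Under the assumptions on $\rho$ in Theorem~\ref{th:upper}, the pilot \eqref{eq:pilot} satisfies $\|\widetilde x-x^*\|_2\le\max\{\rho,C_1\sigma\}$ with probability at least $37/40$.
\end{lemma}

\begin{proof}
Put $r=\max\{\rho,C_1\sigma\}$ and $\zeta=c_1\min\{r,\Delta\}$. The constants $c_1\le1/(2\kappa)$ and $C_1\ge1$ are chosen below.

\emph{Step 1. Measurements close to a threshold.} Let $A_i$ be the event that $z_i\in(t_k-\zeta,t_k)$ for some $k$ with $|k|\ge K/2$. These $K$ intervals are disjoint and contain no threshold, and on them $1/(4\kappa)\le|z_i|\le\kappa+1$. Since $1\le\nu^*\le\sqrt5$, we have $p_A:=\p(A_i)\asymp\zeta/\Delta$. Given $A_i$, each sign of $z_i$ has probability at least $c$. These constants do not depend on $c_1$.

For a unit vector $v$, put $\alpha=\scp{x^*}{v}/\nu^*$. Given $z_i$, the variable $\scp{a_i}{v}$ has the law of $\alpha z_i/\nu^*+\sqrt{1-\alpha^2}\,G$. Restricting to the event that both terms are nonnegative gives
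\[
\E[\scp{a_i}{v}_+\mid A_i]\ge c\big(|\alpha|+\sqrt{1-\alpha^2}\big)\ge c_2,
\]
where $c_2$ does not depend on $c_1$. Fix $c_1=\min\{1/(2\kappa),c_2/160\}$.

\emph{Step 2. A uniform bound.} Write $a_i=z_ix^*/(\nu^*)^2+a_i'$. Here $a_i'$ is centered Gaussian, independent of $z_i$, with covariance at most $I_n$. Let $e_i$ be independent random signs. Symmetrization and contraction \cite[Lemma~6.3, Theorem~4.12]{LT} give
\begin{align*}
&\E\sup_{v\in T_\rho}\Big|\sum_{i\le m_1}\big\{I(A_i)\scp{a_i}{v}_+-\E[I(A_i)\scp{a_i}{v}_+]\big\}\Big|\\
&\qquad\le4\E\sup_{v\in T_\rho}\Big|\sum_{i\le m_1}e_iI(A_i)\scp{a_i}{v}\Big|
\le4\sqrt{m_1p_A}\,(\kappa+1+w_\rho).
\end{align*}
Moreover, $m_1p_A\ge cm\rho/\Delta\ge cC_0(w_\rho^2+1)$. If $C_0$ is large, Markov's inequality shows that with probability at least $39/40$,
\begin{equation}\label{eq:p1}
\inf_{v\in T_\rho}\sum_{i\le m_1}I(A_i)\scp{a_i}{v}_+\ge\tfrac34c_2m_1p_A .
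\end{equation}
On $A_i$ we have $\E[|\varepsilon_i|\mid z_i]\le\kappa+2$. Hence, for large $C_1$, with probability at least $39/40$,
\begin{equation}\label{eq:p2}
\sum_{i\le m_1}I(A_i)(\zeta+\sigma|\varepsilon_i|)
\le40m_1p_A\{\zeta+(\kappa+2)\sigma\}\le\tfrac12c_2m_1p_Ar .
\end{equation}

\emph{Step 3. Comparison of the losses.} Let $x\in\cX$ with $\|x-x^*\|_2\ge r$, and let $v\in T_\rho$ be the direction of $x-x^*$. On $A_i$, the upper end of the bin $y_i$ is at most $z_i+\zeta$. Therefore
\[
\operatorname{dist}(\scp{a_i}{x},y_i)\ge r\scp{a_i}{v}_+-\zeta-\sigma|\varepsilon_i| .
\]
By \eqref{eq:p1} and \eqref{eq:p2}, all such $x$ satisfy
\[
F(x)\ge\tfrac14c_2m_1p_Ar\ge c_3m_1r\min\{1,r/\Delta\},
\]
where $c_3$ does not depend on $C_1$.

The $i$-th term of $F(x^*)$ is at most $\sigma|\varepsilon_i|$. Given $\varepsilon_i$, it is nonzero with probability at most $\min\{1,\sigma|\varepsilon_i|/\Delta\}$. With probability at least $39/40$, we thus have
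\[
F(x^*)\le40m_1\sigma\min\{1,\sigma/\Delta\}\le(40/C_1)\,m_1r\min\{1,r/\Delta\}.
\]
For $C_1>40/c_3$, no such $x$ can minimize $F$.
\end{proof}

The first claim of Theorem~\ref{th:upper} follows from the two lemmas, with $\tau\le C(\sigma+\rho)$. The second follows from Lemma~\ref{lem:second} alone, since $\tau\le5$ always. \qed

\section{Proofs of Theorems \ref{th:rates} and \ref{th:eff}}

\noindent\emph{Theorem~\ref{th:rates}, upper bound.} The difference of two members of a class belongs to the same class with $2s$ in place of $s$. The standard width bounds for these classes (see \cite[\S3.3]{SL} and the derivations there) give $w_\rho^2+1\le C_2D$ for all $\rho$. Take $\rho=C_0C_2\Delta D/m$, which is at most $\Delta$ when $m\ge CD$. Then
\begin{equation}\label{eq:alg}
(\sigma+\rho)(\sigma+\Delta)\le2\sigma(\sigma+\Delta)+\rho\Delta,
\end{equation}
and Theorem~\ref{th:upper} gives the upper bound in \eqref{eq:rate}.

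\medskip\noindent\emph{Theorem~\ref{th:rates}, lower bound.} We show that for all $m$,
\begin{equation}\label{eq:lowD}
R(\cK)\ge c\Delta\min\{m^{-1/2},\ \sqrt D/m\}.
\end{equation}
If $D$ is bounded by an absolute constant, this follows from Theorem~\ref{th:lower}(i). For class 1) we may therefore assume $n>M_0$. Put
\[
d_0=\min\{\lfloor s/2\rfloor,\lfloor n/(M_0+1)\rfloor\},\qquad M=\lfloor n/d_0\rfloor-1 .
\]
Then $M\ge M_0$, $d_0\asymp s$ and $\log M\asymp\log(en/s)$. Theorem~\ref{th:lower}(ii) with $d=\min\{d_0,m\}$ gives \eqref{eq:lowD}.

By rotation invariance, the bound for $B_0(s';n')$ holds for every class containing a linearly isometric copy of it. Class 2) contains $B_0(\lfloor s/2\rfloor;n)$. Class 3) contains a copy of $B_0(s;L)$ and a subspace of dimension $sn/L$. Class 4) contains a subspace of dimension $s\max\{n_1,n_2\}$. A subspace of dimension $n'$ is a copy of $B_0(n';n')$, so \eqref{eq:lowD} holds in all cases.

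Together with Theorem~\ref{th:lower}(i), this proves \eqref{eq:rate}. For a fixed quantizer, \eqref{eq:rate} is \eqref{eq:ratefixed} when $m\ge CD$. For $m<CD$, use \eqref{eq:lowD} and the last claim of Theorem~\ref{th:upper}. \qed

\medskip\noindent\emph{Theorem~\ref{th:eff}, upper bound.} Let $\rho=C_3\rho_*$ with $C_3>1$ large. We have $\rho\le\Delta$ if the constant $c$ in the hypothesis is small. Put $d=\min\{n,s/\rho^2\}$. Since $\sqrt{s/d}\ge\rho>\rho_*$, the definition of $\rho_*$ forces $\Delta d\log(en/d)/m\le\rho_*$.

Moreover, $T_\rho\subset4(\sqrt d\,B_1^n\cap B_2^n)$, and the squared width of this set is at most $Cd\log(en/d)$ \cite{PV}. For large $C_3$, Theorem~\ref{th:upper} applies, and \eqref{eq:alg} gives the bound.

\medskip\noindent\emph{Theorem~\ref{th:eff}, lower bound.} In the definition of $\rho_*$, the first function of $d$ decreases and the second increases. At $d=1$ the second is the smaller one, because $\rho_*<\sqrt s$. Hence a maximizer $d_*$ satisfies
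\[
\rho_*=\Delta d_*\log(en/d_*)/m\le\sqrt{s/d_*},
\]
with equality unless $d_*=n$. In particular, $d_*\le m$.

If $d_*<M_0+1$, equality is excluded for small $c$. Then $n$ is bounded, $\rho_*\le C\Delta/m$, and Theorem~\ref{th:lower}(i) suffices.

Otherwise take $d=\lfloor d_*/(M_0+1)\rfloor$ and $M=\lfloor n/d\rfloor-1$. The radius $\rho$ in Theorem~\ref{th:lower}(ii) then satisfies $c\rho_*\le\rho\le\rho_*$. Every vector described there belongs to $\cK$, because
\[
\|x\|_1\le\|x\|_2+\sqrt{2d}\,\rho\le\|x\|_2+\sqrt s/2\le\sqrt s\,\|x\|_2 .
\]
The two parts of Theorem~\ref{th:lower} now give the lower bound.

For the last statement, fix the quantizer and let $Cs\log n\le m\le n/\sqrt s$. The two functions then cross at some $d_*\le C'n^{2/3}$, so $\rho_*^3=\Delta s\log(en/d_*)/m\asymp s\log(n)/m$. For large $C$ the hypothesis $\rho_*\le c\Delta$ holds. \qed

\section{Proofs of the corollaries}

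\noindent\emph{Corollary~\ref{cor:budget}.} Theorem~\ref{th:lower}(i) gives $R(\cK)^2\ge c\,b\sigma(\sigma+2^{-b})/B$ for every $b$. This contains the claim for $b=2$. If $b\ge\frac12\log_2(1/\sigma)$, then $b\sigma\ge c\sigma\log(1/\sigma)$. Otherwise $2^{-b}\ge\sqrt\sigma\ge c\sigma\log(1/\sigma)$. This proves the lower bound on the minimum.

For the stated $b$, we have $\Delta\le\sigma$ and $m\asymp B/\log(1/\sigma)$, and $m$ is a large multiple of $D$. Then \eqref{eq:rate} is of order $\sigma/\sqrt m$. \qed

\medskip\noindent\emph{Corollary~\ref{cor:half}.} Take $b=2$, $t_1=1$, $\sigma=0$ and $\cK=\R^n$. The labels for the halfspace $\{a:\scp a{x^*}\ge1\}$ are functions of the $y_i$. Its Gaussian measure $\Phi(-1/\psi^*)$ is a bi-Lipschitz function of $\psi^*\in[1,2]$. The lower bound follows from \eqref{eq:lowD}, or from Theorem~\ref{th:lower}(i) if $n=1$.

For a class of VC dimension $n+1$, there is a $\{0,1\}$-valued predictor $\widetilde f$, based on $m_1$ examples, whose expected error probability is $O(n/m_1)$ \cite{HLW}. Add to the Gaussian mean of $\widetilde f$ the average difference between the label and $\widetilde f$ over the other $m_2$ examples. This estimator is unbiased, and its variance is $O(\min\{1,n/m_1\}/m_2)$. Chebyshev's inequality gives the upper bound. \qed

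\end{document}
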